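# The Approximability of Convex Quadratic Maximization under Diagonal Constraints and Additional Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic form can be maximized to within a factor $2/\pi$ over a box, or under any convex diagonal quadratic constraints. We ask how much of this guarantee survives when $m$ ellipsoid constraints are added, each of which is exceeded by a factor of at most $\kappa$ on the semidefinite relaxation of the diagonal constraints. Tseng's dimension-free ratio for this problem is of order $1/\kappa$. For ellipsoids centered at the origin and each fixed $\kappa>1$, we determine the best ratio attainable in randomized polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $m\ge1$ it is an explicit number $\alpha(\kappa)$, which decreases from $2/\pi$ and is asymptotic to $1/(2\ln\kappa)$. When $m$ is part of the input, it is $2/(\pi\kappa)$. In the same centered setting, the worst-case gap of the semidefinite relaxation has order $\min\{\kappa,\ln(2m\kappa)\}$. The algorithm extends to off-center ellipsoids with the origin in their interior, for which we do not determine the exact threshold.

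**Key words.** Quadratically constrained quadratic optimization, semidefinite programming relaxation, approximation threshold, condition number.

## 1 Introduction

We study the problem

$$
\begin{array}{rll}
v_{\rm QP}:=&\max&\|F^0x\|^2\\
&\text{s.t.}&(x_1^2,\dots,x_n^2)\in\mathcal F,\\
&&\|F^kx+g^k\|^2\le1,\quad k=1,\dots,m,
\end{array}\tag{1}
$$

where $m\ge1$, $F^0\ne0$, $\|g^k\|<1$, and $\mathcal F=\{s\ge0: Ms\le\mathbf 1\}$ for a nonnegative matrix $M$ with no zero column. Thus the diagonal constraints are convex and define a bounded set. The choice $M=I$ gives a box. Put $A^k:=(F^k)^\top F^k$ and $\mathcal X:=\{X\succeq0:\operatorname{diag}X\in\mathcal F\}$. The semidefinite programming (SDP) relaxation of (1) maximizes $\langle A^0,X\rangle$ over

$$
\mathcal R:=\{(\mu,X):X\in\mathcal X,\ X\succeq\mu\mu^\top,\ \langle A^k,X\rangle+2(g^k)^\top F^k\mu+\|g^k\|^2\le1,\ k=1,\dots,m\}.\tag{2}
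$$

Let $v_{\rm SDP}$ be its optimal value, and let

$$
\sigma^k:=\max_{X\in\mathcal X}\langle A^k,X\rangle,\qquad k=0,1,\dots,m.
$$

Then $v_{\rm QP}\le v_{\rm SDP}\le\sigma^0$. For $k\ge1$, the number $\sigma^k$ measures how far the diagonal constraints are from implying the $k$th ellipsoid constraint. For $\kappa>1$ and $\gamma\in[0,1)$, let $\mathcal P(m,\kappa,\gamma)$ be the class of instances with at most $m$ ellipsoids, all satisfying $\sigma^k\le\kappa$ and $\|g^k\|\le\gamma$.

Without the ellipsoids, Nesterov [13] and Ye [16] showed that hyperplane rounding gives a point $x$ with expected value at least $\frac2\pi\sigma^0$. Briët, Regev, and Saket [4] showed that improving on $2/\pi$ is NP-hard. Since $\|F^kx\|^2\le\kappa$, the point $(1-\gamma)x/\sqrt\kappa$ is feasible for (1). Hence

$$
v_{\rm QP}\ge\frac{2(1-\gamma)^2}{\pi\kappa}\,\sigma^0,\tag{3}
$$

and repeated sampling comes arbitrarily close to this bound.

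Tseng [15] introduced the analysis of such problems through the violation of the nondiagonal constraints. His parameter $\rho^k_{\rm SDP}$ is at most $\sigma^k-1$ when $g^k=0$, and he showed that hyperplane rounding violates the $k$th constraint by at most $(1-\frac2\pi)\rho^k_{\rm SDP}$ in expectation. On $\mathcal P(m,\kappa,0)$, the bound of [15, Theorem 4] corresponds to the ratio

$$
\frac{2/\pi}{1+(1-2/\pi)(\kappa-1)},\tag{4}
$$

if its tolerance and failure probability are neglected. The bounds for general ellipsoid constraints, such as the logarithmic bound of Nemirovski, Roos, and Terlaky [12] and those in [10, 17], count the diagonal constraints along with the others. For a box they deteriorate with $n$. We know of no dimension-free ratio for (1) that decays more slowly than $1/\kappa$.

This raises the question of what the correct dependence on $\kappa$ is. To state the answer, let $\xi$ be standard normal, let $\phi(u):=\max\{-1,\min\{1,u\}\}$, and define for $r>0$

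$$
a(r):=\mathrm E[\xi\phi(r\xi)],\qquad b(r):=\mathrm E[\phi(r\xi)^2],\qquad d(r):=b(r)-a(r)^2.
$$

Then set

$$
\alpha(\kappa):=a(r_\kappa)^2,\qquad\text{where }r_\kappa\text{ solves }\ a(r)^2+\kappa\,d(r)=1.\tag{5}
$$

The function $\alpha$ exceeds (4) for every $\kappa>1$ and is asymptotic to $1/(2\ln\kappa)$. The following rounded values correspond to $r_\kappa=2,1,\frac12$.

| $\kappa$ | 2.685 | 10.68 | 326.3 |
|---|---|---|---|
| $\alpha(\kappa)$ | 0.587 | 0.466 | 0.228 |
| ratio (4) | 0.395 | 0.141 | 0.005 |
| $2/(\pi\kappa)$ | 0.237 | 0.060 | 0.002 |

We will show that, for fixed $\kappa,\gamma,\epsilon$, a feasible solution of any instance in $\mathcal P(m,\kappa,\gamma)$ satisfying

$$
\|F^0x\|^2\ge\Big(\alpha\Big(\frac{\kappa}{1-\gamma}\Big)-\epsilon\Big)v_{\rm QP}\tag{6}
$$

can be found in randomized time $2^{O(m\ln(2m))}$ times a polynomial (Theorem 2). For $\gamma=0$ this is optimal, since the ratio $\alpha(\kappa)+\epsilon$ is NP-hard already for a box and one ellipsoid. When $m$ is unrestricted and $\gamma=0$, it is NP-hard to improve on (3) (Theorem 3). In particular, $\alpha(\kappa)$ is the approximation threshold for a box intersected with one concentric ellipsoid of condition number at most $\kappa$ (Corollary 1).

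We also determine the order of the worst-case gap of (2) on $\mathcal P(m,\kappa,0)$ (Theorem 1). It shows that (6) cannot hold in general with $v_{\rm SDP}$ in place of $v_{\rm QP}$, so the algorithm has to tighten the relaxation.

Several of our tools come from earlier work. Rounding by clipped Gaussians is due to Feige and Langberg [7] and Charikar and Wirth [5]. Khot and O'Donnell [11] used clipped linear functions to analyze gap instances for unconstrained indefinite forms, and our instance (9) is a constrained counterpart of theirs. Removing global correlations from an SDP solution, so that a few side constraints concentrate under rounding, is the method of Barak, Raghavendra, and Steurer [1] and Raghavendra and Tan [14]; see also [2]. We implement it by an energy decrement in the style of Frieze and Kannan [8]. The reductions use the subspace construction of [4, 9]. The main additional ingredients are a clipping rule that loses nothing when the SDP solution has a nonzero mean (Lemma 4) and the constraints used in the two reductions.

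In what follows, $\|\cdot\|$ is the Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $u_+=\max\{u,0\}$. An instance is given by the rational coefficients of its quadratic functions. As is customary, we ignore rounding errors. We count as polynomial-time operations the solution of an SDP and its dual, eigenvalue decomposition, Gaussian sampling, and the two-variable concave maximization in Lemma 4.

## 2 SDP Relaxation Bounds

We begin with the properties of $\alpha$. Define

$$
H(u):=\max_{|z|\le1}\Big(zu-\frac{z^2}2\Big)=u\phi(u)-\frac{\phi(u)^2}{2},\qquad h(r):=\mathrm E[H(r\xi)].
$$

The function $H$ is even, convex, and 1-Lipschitz, with $H'=\phi$ and $0\le H(u)\le|u|$. Also, $w\mapsto H(\sqrt w)$ is concave. It follows that

$$
h'(r)=a(r),\qquad h(r)=ra(r)-b(r)/2.\tag{7}
$$

**Lemma 1** *The functions $a$ and $d$ increase strictly from $0$ to $\sqrt{2/\pi}$ and $1-2/\pi$, respectively. Thus* (5) *defines a continuous decreasing function on $(1,\infty)$, with $\alpha(\kappa)\to2/\pi$ as $\kappa\downarrow1$. It is larger than* (4)*, and $2\alpha(\kappa)\ln\kappa\to1$ as $\kappa\to\infty$.*

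**Proof.** Gaussian integration by parts gives $a=r\operatorname{Prob}[|\xi|<1/r]<r$. Also, $a'=\mathrm E[\xi^2 1_{|\xi|<1/r}]>0$. Differentiating (7) gives $b'=2ra'$, so $d'=2(r-a)a'>0$. The limits at $0$ and $\infty$ follow from dominated convergence.

Since $b<ra$, the derivative $2aa'(b-ra)/b^2$ of $a^2/b$ is negative. Hence $a^2/b>2/\pi$, and

$$
1/\alpha(\kappa)=1+\kappa d/a^2<1+\kappa(\pi/2-1).
$$

The right side is the reciprocal of (4).

Finally, put $T=1/r$. Then $T^2d$ is the squared norm of the component of $T\phi(\xi/T)=\xi-\operatorname{sign}(\xi)(|\xi|-T)_+$ orthogonal to $\xi$. Therefore

$$
T^2d(1/T)=\mathrm E[(|\xi|-T)_+^2]-\operatorname{Prob}[|\xi|>T]^2.\tag{8}
$$

As $T\to\infty$, this gives $\ln d\sim-T^2/2$, while $a\sim1/T$. At $r=r_\kappa$ we have $\kappa d=1-a^2\to1$, so $T^2\sim2\ln\kappa$. ∎

Our examples with one ellipsoid all have the following form. Let $\Omega$ be a set of size $n$ with the uniform distribution, and write $\|x\|_2^2:=\mathrm E_\Omega[x^2]$ for $x\in\Re^\Omega$. Let $P$ be the orthogonal projection onto a subspace $\mathcal H\subset\Re^\Omega$. Consider

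$$
\max\ \|Px\|_2^2\quad\text{s.t.}\quad\|x\|_\infty\le1,\quad\|Px\|_2^2+\kappa\|x-Px\|_2^2\le1.\tag{9}
$$

The eigenvalues of $A^1$ lie in $\{1/n,\kappa/n\}$, so this instance belongs to $\mathcal P(1,\kappa,0)$.

**Lemma 2** *For each $r>r_\kappa$ there is an $\eta>0$, depending only on $r$ and $\kappa$, with the following property. If $\mathrm E_\Omega[H(ru)]\le h(r)+\eta$ for every $u\in\mathcal H$ with $\|u\|_2=1$, then the optimal value of* (9) *is at most $a(r)^2$.*

**Proof.** Evaluate $a,b,d$ at $r$, and let $\eta:=(a^2+\kappa d-1)/(4\kappa)>0$. If the optimal value exceeds $a^2$, then scaling gives a feasible $x$ with $\|Px\|_2=a$. Put $u:=Px/a$. By the definition of $H$ and (7),

$$
ra=\mathrm E_\Omega[x\cdot ru]\le\tfrac12\|x\|_2^2+\mathrm E_\Omega[H(ru)]\le\tfrac12\|x\|_2^2+ra-\tfrac b2+\eta.
$$

Thus $\|x-Px\|_2^2\ge d-2\eta$. The left side of the ellipsoid constraint is then at least $a^2+\kappa d-2\kappa\eta>1$, a contradiction. ∎

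Let $\Gamma(m,\kappa)$ be the supremum of $v_{\rm SDP}/v_{\rm QP}$ over $\mathcal P(m,\kappa,0)$.

**Theorem 1** (a) *Every instance in $\mathcal P(m,\kappa,\gamma)$ satisfies*

$$
v_{\rm QP}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\frac{v_{\rm SDP}}{2\ln(m\kappa)+14}.
$$

(b) *We have $\Gamma(1,\kappa)\ge1/\alpha(\kappa)$. Moreover, $\Gamma(m,\kappa)$ lies within absolute constant factors of $\min\{\kappa,\ln(2m\kappa)\}$ for all $m\ge1$ and $\kappa>1$.*

**Proof.** (a) Let $(\mu^*,X^*)$ be optimal in (2). The triangle inequality in $L^2$ gives $\langle A^k,X^*\rangle\le(1+\gamma)^2$. So $X:=X^*/(1+\gamma)^2$ lies in $\mathcal X$ and satisfies $\langle A^k,X\rangle\le1$ for $k\ge1$. Put

$$
S:=m\kappa,\qquad T:=\sqrt{2\ln(2S)},\qquad q:=\operatorname{Prob}[|\xi|>T].
$$

Draw $y\sim N(0,X)$, and let $z_i$ be the point of $[-T\sqrt{X_{ii}},T\sqrt{X_{ii}}]$ nearest to $y_i$.

Write $z=(1-q)y+w$. Each $w_i$ is a function of $y_i$ and is uncorrelated with it. Since $y$ is Gaussian, $\mathrm E[wy^\top]=0$, and hence

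$$
\mathrm E\|F^0z\|^2\ge(1-q)^2\langle A^0,X\rangle.
$$

By (8) and the bound $\operatorname{Prob}[|\xi|>u]\le e^{-u^2/2}$,

$$
\mathrm E[w_i^2]\le X_{ii}\int_0^\infty2u\,e^{-T^2/2-Tu}\,du=\frac{X_{ii}}{ST^2}.
$$

Thus $ST^2\,\mathrm E[ww^\top]\in\mathcal X$, and $\sum_{k\ge1}\mathrm E\|F^kw\|^2\le1/T^2$.

For $k\ge1$, $\|F^ky\|^2$ is a nonnegative combination of squared standard normals with total weight at most 1. By convexity,

$$
\mathrm E[(\|F^ky\|^2-T^2)_+]\le\mathrm E[(\xi^2-T^2)_+]\le2e^{-T^2/2}\le1/m.
$$

Let $G:=\max\{T,\|F^1z\|,\dots,\|F^mz\|\}$. Then

$$
G\le\max\{T,\|F^1y\|,\dots,\|F^my\|\}+\Big(\sum_{k\ge1}\|F^kw\|^2\Big)^{1/2}.
$$

Using $T^2\ge2\ln2$, we obtain $\mathrm E[G^2]\le(\sqrt{T^2+1}+1/T)^2\le2\ln S+6$.

The point $(1-\gamma)z/G$ is always feasible, so $(1-\gamma)^2\mathrm E\|F^0z\|^2\le v_{\rm QP}\mathrm E[G^2]$. Finally, $q\le\sqrt{2/\pi}\,e^{-T^2/2}/T\le0.34/S$, which gives $(1-q)^{-2}\le1+1.3/S$. Part (a) follows from $(2\ln S+6)(1+1.3/S)\le2\ln S+14$.

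(b) Take a finite multiset $\Omega$ on the sphere of radius $\sqrt p$ in $\Re^p$ whose distribution is within Wasserstein distance $1/p$ of the uniform one. Symmetrize it under signed permutations of the coordinates. This does not increase the distance, and it gives $\mathrm E_\Omega[\omega\omega^\top]=I$. Let $\mathcal H$ consist of the linear functions on $\Omega$.

The matrix $X_{\omega\omega'}=\omega^\top\omega'/p$ has unit diagonal and range $\mathcal H$. It is therefore feasible for the relaxation of (9), with value 1. As $p\to\infty$, $\mathrm E_\Omega[H(rc^\top\omega)]$ tends to $h(r)$ uniformly over unit vectors $c$. Applying Lemma 2 and letting $r\downarrow r_\kappa$ yields $\Gamma(1,\kappa)\ge1/\alpha(\kappa)$. By Lemma 1, this is at least a constant times $\ln(2\kappa)$.

Next let $p:=\min\{\lfloor\kappa\rfloor,\lfloor\log_5m\rfloor\}$, and suppose $p\ge1$. Maximize $\|x\|^2$ over $x\in\Re^p$ subject to the diagonal constraint $\|x\|^2\le p$ and the constraints $(u^\top x)^2\le1$, where $u$ runs over a $\frac12$-net of the unit sphere of size at most $5^p$. Here $\sigma^k=p\le\kappa$ and $v_{\rm QP}\le4$, while $X=I$ shows that $v_{\rm SDP}=p$. So $\Gamma(m,\kappa)\ge p/4$.

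The two examples give the lower bound, since $\min\{\kappa,\ln(2m\kappa)\}\le\min\{\kappa,\ln m\}+\ln(2\kappa)$. The upper bound follows from (a) and (3). ∎

In particular, $\Gamma(1,\kappa)\sim2\ln\kappa$ as $\kappa\to\infty$. We do not know whether $\Gamma(1,\kappa)=1/\alpha(\kappa)$ exactly.

## 3 Generating Approximate Solutions: Few Ellipsoids Case

In this section we fix an instance in $\mathcal P(m,\kappa,\gamma)$. We first find a point of $\mathcal R$ with small covariance $X-\mu\mu^\top$. We then round it by a Lipschitz map, so that a single sample nearly satisfies all the bounds that hold in expectation.

The SDP defining $\sigma^k$ is strictly feasible. Its dual therefore has a solution $\lambda\ge0$ with $\mathbf 1^\top\lambda=\sigma^k$ and $\Lambda^k:=\operatorname{Diag}(M^\top\lambda)\succeq A^k$. Notice that $\langle\Lambda^k,X\rangle\le\sigma^k$ for all $X\in\mathcal X$. Define the nonnegative diagonal matrix $D$ by

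$$
D^2:=\Lambda^0/\sigma^0+\sum_{k=1}^m\Lambda^k/\kappa.
$$

Then

$$
A^0\preceq\sigma^0D^2,\qquad A^k\preceq\kappa D^2\ \ (k\ge1),\qquad\operatorname{tr}(DXD)\le m+1\ \ \forall X\in\mathcal X.\tag{10}
$$

**Lemma 3** *Given $v\le v_{\rm QP}$ and $\delta\in(0,1]$, one can solve $2^{O(m/\delta)}$ SDPs and find, with probability at least $3/4$, a pair $(\mu,X)\in\mathcal R$ such that*

$$
\langle A^0,X\rangle\ge v,\qquad D(X-\mu\mu^\top)D\preceq\delta I.
$$

**Proof.** Let $\mathcal R_v$ be the part of $\mathcal R$ on which $\langle A^0,X\rangle\ge v$. It is compact and convex, and it contains $(x^*,x^*x^{*\top})$ for an optimal solution $x^*$ of (1). For $y\in\Re^n$, the matrix

$$
Y_y(\mu,X):=D(X-\mu\mu^\top)D+(D\mu-y)(D\mu-y)^\top
$$

is affine in $(\mu,X)$. Starting from $y=0$, we repeat the following step.

Minimize the largest eigenvalue of $Y_y$ over $\mathcal R_v$. If the minimum is at most $\delta$, return a minimizer, which has the required properties. Otherwise the minimax theorem gives a dual solution $W\succeq0$ with $\operatorname{tr}W=1$ and $\langle W,Y_y\rangle>\delta$ on all of $\mathcal R_v$. Take a spectral decomposition $W=\sum_j\lambda_ju_ju_j^\top$, and form the unit vector $u:=\sum_j\pm\sqrt{\lambda_j}\,u_j$ with independent uniform signs. Replace $y$ by $y+\frac12\sqrt\delta\,u$.

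To analyze a step, put $z:=Dx^*-y$. Then

$$
\mathrm E[(u^\top z)^2]=z^\top Wz>\delta,\qquad\mathrm E[(u^\top z)^4]\le3(z^\top Wz)^2.
$$

By the Paley–Zygmund inequality and symmetry, $u^\top z\ge\frac12\sqrt\delta$ with probability at least $3/32$. In that event $\|z\|^2$ decreases by at least $\delta/4$.

Initially $\|z\|^2\le m+1$ by (10). Hence, with probability at least $(3/32)^K$, the procedure returns after at most $K:=\lceil4(m+1)/\delta\rceil$ updates. We run it $\lceil2(32/3)^K\rceil$ times, with at most $K$ updates in each run. ∎

Ordinary clipping treats the mean $\mu$ as one more Gaussian direction, which would destroy concentration. The next lemma shows that the mean can be kept fixed with no loss in the first two moments.

**Lemma 4** *Fix $r>0$, and let $a=a(r)$ and $b=b(r)$. For any $\theta\in[-1,1]$ and $\tau:=\sqrt{1-\theta^2}$, there are $s,t\in\Re$ such that $\psi:=\phi(s+t\xi)$ satisfies*

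$$
\mathrm E[\psi]=a\theta,\qquad\mathrm E[\xi\psi]=a\tau,\qquad\mathrm E[\psi^2]\le b,\qquad0\le t\le\frac{a\tau}{1-b}.
$$

**Proof.** Let $\Phi(s,t):=\mathrm E[H(s+t\xi)]$. For $t\ne0$, $\Phi$ is even in $s$, and

$$
\partial_s^2\Phi=\operatorname{Prob}[|s+t\xi|<1]
$$

is nonincreasing in $s\ge0$. Thus $\partial_s\Phi/s$ is nonincreasing in $s>0$, which means that $w\mapsto\Phi(\sqrt w,t)$ is concave. Jensen's inequality, with an independent standard normal $\xi'$, gives

$$
h(\sqrt{s^2+t^2})=\mathrm E[\Phi(s\xi',t)]\le\Phi(s,t).
$$

By continuity this also holds for $t=0$.

Writing $\varrho=\sqrt{s^2+t^2}$ and using (7) and the convexity of $h$, we obtain

$$
J(s,t):=a\theta s+a\tau t-\Phi(s,t)\le a\varrho-h(\varrho)\le ar-h(r)=b/2.
$$

Since $h'$ is strictly increasing and $h'(r)=a$, we have $a\varrho-h(\varrho)\to-\infty$ as $\varrho\to\infty$. So the differentiable concave function $J$ has a maximizer $(s,t)$.

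Stationarity gives the two claimed equalities. They imply

$$
J(s,t)=\mathrm E[(s+t\xi)\psi-H(s+t\xi)]=\mathrm E[\psi^2]/2,
$$

so $\mathrm E[\psi^2]\le b$. Integration by parts gives $a\tau=t\operatorname{Prob}[|s+t\xi|<1]$. This probability is at least $1-\mathrm E[\psi^2]\ge1-b$, which proves the bound on $t$. ∎

We now describe the rounding. Evaluate $a,b,d$ at $r=r_{\kappa/(1-\gamma)}$, and put $L:=a/(1-b)$. Given $(\mu,X)\in\mathcal R$, let $\Sigma:=X-\mu\mu^\top$ and $y:=\Sigma^{1/2}\omega$, where $\omega\sim N(0,I)$. If $\Sigma_{ii}=0$, set $\tilde x_i:=a\mu_i$. Otherwise take $s_i,t_i$ from Lemma 4 with $\theta=\mu_i/\sqrt{X_{ii}}$, and set

$$
\tilde x_i:=\sqrt{X_{ii}}\;\phi\big(s_i+t_iy_i/\sqrt{\Sigma_{ii}}\big).
$$

In both cases $\tilde x_i^2\le X_{ii}$, and $\tilde x_i$ is an $L$-Lipschitz function of $y_i$. Finally, let $x:=\bar\tau\tilde x$, where $\bar\tau$ is the largest number in $[0,1]$ for which this point is feasible.

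For a parameter $\eta\in(0,1)$, put

$$
\delta:=\min\Big\{1,\ \frac{\eta^2}{2L^2\kappa\ln(4m+4)}\Big\}.
$$

The algorithm runs the procedure of Lemma 3 for each multiple $v$ of $\eta\sigma^0$ in $[0,v_{\rm SDP}]$. It rounds each pair that is returned and outputs the best point found, or $0$ if there is none.

**Theorem 2** *Fix $\kappa>1$, $\gamma\in[0,1)$, and $\epsilon>0$. There is an $\eta>0$, depending only on these numbers, for which the above algorithm has the following properties on $\mathcal P(m,\kappa,\gamma)$. Its output is always feasible and satisfies* (6) *with probability at least $1/2$. Its running time is $2^{O(m\ln(2m))}$ times a polynomial in the input size, where the implied constant depends on $\kappa,\gamma,\epsilon$.*

**Proof.** Feasibility and the running time follow from the construction. Consider a value $v$ with $v_{\rm QP}-\eta\sigma^0\le v\le v_{\rm QP}$, and suppose that the procedure of Lemma 3 returns $(\mu,X)$ for it.

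Write $\tilde x=a(\mu+y)+w$. By Lemma 4, $w_i$ is a function of $y_i$ with

$$
\mathrm E[w_i]=0,\qquad\mathrm E[w_iy_i]=0,\qquad\mathrm E[w_i^2]\le dX_{ii}.
$$

As $y$ is Gaussian, $\mathrm E[wy^\top]=0$. Since $M\ge0$, the matrix $Z:=\mathrm E[ww^\top]/d$ belongs to $\mathcal X$. Hence

$$
\mathrm E\|F^0\tilde x\|^2=a^2\langle A^0,X\rangle+d\langle A^0,Z\rangle\ge a^2v.
$$

For $k\ge1$, (2) says that $\mathrm E\|F^k(\mu+y)+g^k\|^2\le1$. Therefore

$$
\begin{aligned}
\mathrm E\|F^k\tilde x+g^k\|^2&=\mathrm E\big\|a\big(F^k(\mu+y)+g^k\big)+(1-a)g^k\big\|^2+d\langle A^k,Z\rangle\\
&\le\big(\gamma+(1-\gamma)a\big)^2+\kappa d\\
&\le\gamma+(1-\gamma)a^2+\kappa d=1,
\end{aligned}
$$

where the last equality is our choice of $r$.

Because $D$ is diagonal and $D\Sigma D\preceq\delta I$, the map $\omega\mapsto D\tilde x$ is $L\sqrt\delta$-Lipschitz. By (10), the $m+1$ functions

$$
\varphi^0:=\|F^0\tilde x\|/\sqrt{\sigma^0},\qquad\varphi^k:=\|F^k\tilde x+g^k\|\quad(k\ge1)
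$$

of $\omega$ have Lipschitz constant at most $\ell:=L\sqrt{\kappa\delta}\le\eta$. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $\eta$ in a given direction with probability at most $e^{-\eta^2/(2\ell^2)}$ [3], which here is at most $1/(4m+4)$.

We have $\mathrm E[\varphi^0]\ge a\sqrt{v/\sigma^0}-\eta$ and $\mathrm E[\varphi^k]\le1$ for $k\ge1$. So, with probability at least $3/4$,

$$
\|F^0\tilde x\|\ge a\sqrt v-2\eta\sqrt{\sigma^0},\qquad\|F^k\tilde x+g^k\|\le1+\eta,\quad k=1,\dots,m.
$$

In this event, $\|\tau F^k\tilde x+g^k\|\le\tau(1+\eta)+(1-\tau)\gamma$ for $\tau\in[0,1]$. Thus $\bar\tau\ge(1-\gamma)/(1-\gamma+\eta)$, and

$$
\|F^0x\|\ge\frac{1-\gamma}{1-\gamma+\eta}\Big(a\sqrt{v_{\rm QP}}-(\sqrt\eta+2\eta)\sqrt{\sigma^0}\Big).
$$

By (3), $\sigma^0/v_{\rm QP}$ is bounded in terms of $\kappa$ and $\gamma$. Since $a^2=\alpha(\kappa/(1-\gamma))$, a sufficiently small $\eta$ gives (6). The overall success probability is at least $(3/4)^2>1/2$. ∎

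The identity $\mathrm E[\tilde x\tilde x^\top]=a^2X+dZ$ holds for every $r>0$. Its coefficients tend to $2/\pi$ and $1-2/\pi$ as $r\to\infty$, and these are the coefficients in [15, Theorem 2]. The improvement comes from the fact that $d$ is exponentially small in $1/a^2$ when $r$ is small.

## 4 Hardness Bounds: One Ellipsoid and Many Ellipsoids Cases

An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and maps $\pi_{ev}:\{1,\dots,R\}\to\{1,\dots,R'\}$, one for each edge $e$ and each endpoint $v$ of $e$. A labeling $i:V\to\{1,\dots,R\}$ satisfies $e=(v,w)$ if $\pi_{ev}(i(v))=\pi_{ew}(i(w))$. We use the following result of Guruswami, Raghavendra, Saket, and Wu [9], in the form given in [4, Theorem 2.1].

**Lemma 5** *For any $\zeta,\nu>0$ there are integers $R,R'$, and an integer $t$ depending only on $\zeta$, for which it is NP-hard to distinguish between the following cases:*

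- *(Yes) Some labeling satisfies every edge.*
- *(No) Every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with three further properties. Each $\pi_{ev}$ has preimages of size at most $t$. For each vertex $v$ and labels $i\ne j$, we have $\pi_{ev}(i)=\pi_{ev}(j)$ for at most a fraction $\nu$ of the edges $e$ at $v$. Any set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

Let $\mathcal C$ be the space of families $c=(c_v)_{v\in V}$, with $c_v\in\Re^R$, such that

$$
\sum_{i:\pi_{ev}(i)=j}c_v(i)=\sum_{i:\pi_{ew}(i)=j}c_w(i)\qquad\forall e=(v,w)\in E,\ \forall j.\tag{11}
$$

The next lemma is the decoding argument of [4, Section 3.3]. We repeat it because we need a slightly different statement.

**Lemma 6** *For each $\beta\in(0,1)$, the parameters $\zeta,\nu$ can be chosen so that the following holds in the No case. If $c\in\mathcal C$ and $\mathrm E_v\|c_v\|^2=1$, then $\|c_v\|_\infty\ge\beta$ for at most a fraction $\beta$ of the vertices.*

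**Proof.** Take $\zeta:=\beta^8/2^{14}$, and then $\nu:=(\beta^2/16)\big(\beta^3/(32t^2)\big)^2$. Suppose that the conclusion fails. By Markov's inequality, the set $V_0$ of vertices with $\|c_v\|_\infty\ge\beta$ and $\|c_v\|^2\le2/\beta$ has size at least $\beta|V|/2$. It therefore spans at least $\beta^2|E|/8$ edges. For $v\in V_0$, let

$$
I_v:=\{i:|c_v(i)|\ge\beta/4\},\qquad J_v:=\{i:|c_v(i)|\ge\beta/(4t)\}.
$$

Then $|I_v|\le32/\beta^3$ and $|J_v|\le32t^2/\beta^3$. The map $\pi_{ev}$ fails to be injective on $J_v$ for at most a fraction $\beta^2/32$ of the edges at $v$. So at least $\beta^2|E|/16$ edges $e=(v,w)$ within $V_0$ have $\pi_{ev}$ injective on $J_v$ and $\pi_{ew}$ injective on $J_w$.

For such an edge, choose $i$ with $|c_v(i)|\ge\beta$, and put $j:=\pi_{ev}(i)$. The left side of (11) has modulus at least $3\beta/4$. On the right side, at most one index lies in $J_w$, and the others contribute at most $\beta/4$. Hence some $i'\in I_w$ has $\pi_{ew}(i')=j$.

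Label each $v\in V_0$ independently and uniformly from $I_v$. The expected fraction of satisfied edges is at least $(\beta^2/16)(\beta^3/32)^2=\zeta$, a contradiction. ∎

We also use the Berry–Esseen theorem in two forms [6]. There is an absolute constant $C$ such that, for every unit vector $c\in\Re^R$ and $z$ uniform on $\{-1,1\}^R$,

$$
\big|\mathrm E[\varphi(c^\top z)]-\mathrm E[\varphi(\xi)]\big|\le C\|c\|_\infty\tag{12}
$$

whenever $\varphi$ is 1-Lipschitz or is the indicator of an interval. By scaling, the Lipschitz form holds for every $c$ if $\xi$ is replaced by $\|c\|\xi$.

**Theorem 3** *Fix $\kappa>1$ and $\epsilon>0$, and consider instances of* (1) *with $\mathcal F=[0,1]^n$, $g^k=0$, and $\sigma^k\le\kappa$ for $k\ge1$.*

(a) *It is NP-hard to distinguish $v_{\rm QP}\ge1$ from $v_{\rm QP}\le\alpha(\kappa)+\epsilon$, even if $m=1$ and $A^1$ has condition number at most $\kappa$.*

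(b) *If $m$ is part of the input, it is NP-hard to distinguish $v_{\rm QP}\ge1$ from $v_{\rm QP}\le2/(\pi\kappa)+\epsilon$, even if $m=O(n)$ and $A^1,\dots,A^m$ have rank one.*

**Proof.** By continuity we may assume that $\kappa$ is rational. Take an instance from Lemma 6, with a constant $\beta$ to be chosen below. Let

$$
\Omega:=V\times\{-1,1\}^R,\qquad\mathcal H:=\{u:\ u(v,z)=c_v^\top z\text{ for some }c\in\mathcal C\}.
$$

Then $\|u\|_2^2=\mathrm E_v\|c_v\|^2$. The projection $P$ onto $\mathcal H$ is rational and computable in polynomial time. In the Yes case, a satisfying labeling gives the vector $x^*(v,z):=z_{i(v)}$, which lies in $\mathcal H\cap\{-1,1\}^\Omega$. In the No case, Lemma 6 and the Cauchy–Schwarz inequality show that every $u\in\mathcal H$ with $\|u\|_2=1$ satisfies

$$
\mathrm E_v\big[\|c_v\|\,1_{\|c_v\|_\infty\ge\beta}\big]\le\sqrt\beta.\tag{13}
$$

(a) We use the instance (9). In the Yes case, $x^*$ is feasible and has value 1. For the No case, choose $r>r_\kappa$ with $a(r)^2\le\alpha(\kappa)+\epsilon$. Let $u\in\mathcal H$ have $\|u\|_2=1$. Apply (12) at the vertices with $\|c_v\|_\infty<\beta$. At the others, use $H(ru)\le r|u|$ and (13). This gives

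$$
\mathrm E_\Omega[H(ru)]\le\mathrm E_v[h(r\|c_v\|)]+Cr\beta+r\sqrt\beta\le h(r)+Cr\beta+r\sqrt\beta,
$$

where the second inequality uses the concavity of $w\mapsto h(r\sqrt w)$. For small $\beta$, Lemma 2 gives $v_{\rm QP}\le a(r)^2$.

(b) Call a nonzero function $w:\{-1,1\}^R\to\{-1,0,1\}$ *admissible* if

$$
|\mathrm E_z[w(z)z_i]|\le\kappa^{-1/2}\,\mathrm E_z|w|,\qquad i=1,\dots,R.
$$

We maximize $\|Px\|_2^2$ over the box, subject to

$$
\kappa\Big(\frac{\mathrm E_z[w(z)x(v,z)]}{\mathrm E_z|w|}\Big)^2\le1\qquad\text{for every }v\in V\text{ and every admissible }w.\tag{14}
$$

There are at most $3^{2^R}|V|=O(n)$ such constraints. Each has $\sigma^k\le\kappa$, because the entries of any $X\in\mathcal X$ lie in $[-1,1]$. In the Yes case, $x^*$ satisfies (14) by admissibility and has value 1.

In the No case, let $x$ be feasible with $Px\ne0$. Let $c$ be the family of coefficients of $Px/\|Px\|_2$, so that

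$$
\|Px\|_2=\mathrm E_v\mathrm E_z[x(v,z)\,c_v^\top z].
$$

Fix $\eta\in(0,1)$. By (13), the vertices with $\|c_v\|<\eta$ or $\|c_v\|_\infty\ge\beta$ contribute at most $\eta+\sqrt\beta$ to this expectation.

Consider any other vertex $v$, and put $\ell(z):=c_v^\top z/\|c_v\|$. The coefficients of $\ell$ have modulus at most $\beta':=\beta/\eta$. For $s\ge0$ let $w_s:=\operatorname{sign}(\ell)\,1_{|\ell|>s}$, so that $\ell=\int_0^\infty w_s\,ds$. For $s\le1/\eta$, (12) gives

$$
\mathrm E_z|w_s|\ge\operatorname{Prob}[|\xi|>1/\eta]-C\beta'.
$$

Changing the sign of $z_i$ alters $w_s$ only if $\ell$ is within $2\beta'$ of $s$ or $-s$. Hence, again by (12),

$$
|\mathrm E_z[w_sz_i]|\le\operatorname{Prob}\big[\,\big||\ell|-s\big|\le2\beta'\big]\le(4+2C)\beta'.
$$

Thus, if $\beta$ is small in terms of $\eta$ and $\kappa$, then $w_s$ is admissible for every $s\le1/\eta$. We use (14) for these $s$, and $|x|\le1$ together with Chebyshev's inequality for larger $s$. This yields

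$$
\mathrm E_z[x(v,z)\ell(z)]\le\kappa^{-1/2}\,\mathrm E_z|\ell|+\int_{1/\eta}^\infty\frac{ds}{s^2}\le\sqrt{\frac2{\pi\kappa}}+C\beta'+\eta.
$$

Multiplying by $\|c_v\|$ and averaging over $v$, with $\mathrm E_v\|c_v\|\le1$, we obtain

$$
\|Px\|_2\le\sqrt{\frac2{\pi\kappa}}+\frac{C\beta}\eta+2\eta+\sqrt\beta.
$$

Choosing first $\eta$ and then $\beta$ small completes the proof. ∎

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\kappa>1$. The supremum of the approximation ratios attainable in randomized polynomial time equals*

(a) *$\alpha(\kappa)$ on $\mathcal P(m,\kappa,0)$, for every fixed $m\ge1$;*

(b) *$2/(\pi\kappa)$ on the union of these classes over all $m$;*

(c) *$\alpha(\kappa)$ for maximizing a positive semidefinite form over $\{x\in[-1,1]^n:x^\top Ax\le1\}$, where $A\succ0$ and $\lambda_{\max}(A)\le\kappa\lambda_{\min}(A)$.*

**Proof.** The upper bounds are Theorem 3. The algorithms for (a) and (b) are given by Theorem 2 and (3). For (c), add the redundant diagonal constraint $\lambda_{\min}(A)\|x\|^2\le1$. Then $\sigma^1\le\kappa$, and Theorem 2 applies. ∎

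The convexity of the diagonal constraints cannot be dropped from Theorem 2. To see this, add to (9) the constraints $x_i^2=x_1^2$ for all $i$, which are permitted in [15]. The Yes case is unchanged. In the No case, every feasible point is a multiple of a sign vector $s$. By (12) and (13), $p:=\|Ps\|_2^2$ is at most $(\sqrt{2/\pi}+C\beta+\sqrt\beta)^2$. The objective value is at most $p/(p+\kappa(1-p))$, which increases with $p$ and equals (4) at $p=2/\pi$. Hence, when nonconvex diagonal constraints are allowed, it is NP-hard to exceed Tseng's ratio (4) by any fixed amount.

For off-center ellipsoids a small gap remains. Multiplying a centered constraint by $1-\gamma^2$ and adding $\gamma^2$ to both sides embeds $\mathcal P(1,\kappa/(1-\gamma^2),0)$ in $\mathcal P(1,\kappa,\gamma)$. So, for fixed $m$ and under the assumption of Corollary 1, the threshold on $\mathcal P(m,\kappa,\gamma)$ lies between $\alpha(\kappa/(1-\gamma))$ and $\alpha(\kappa/(1-\gamma^2))$. The two arguments differ by a factor less than 2. We leave the exact value open.
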